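# Risk-Aware Linear Bandits Pay for the Optimal Value, Not the Optimal Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the mean-variance criterion, the worst-case regret of a linear bandit grows like $T^{2/3}$, and explore-then-commit spends this regret on identifying a near-optimal action. We ask what the $T^{2/3}$ term has to pay for on a given action set. Let $N(\varepsilon)$ be the number of samples needed, in the ordinary linear bandit on the same set, to estimate the optimal *value* within $\varepsilon$. We propose the Valuation-Anchored Exploration (VANE) algorithm, whose regret on every convex action set in $\mathbb R^d$ is $O(\inf_\varepsilon\{N(\varepsilon)+\varepsilon T\}+d\sqrt T\log T)$. We then prove that the first term is necessary, up to a constant, whenever the set has an outside option such as not trading. For long horizons, we show that the minimax regret is $\Theta(d^{1/3}T^{2/3})$ on the Euclidean ball and $\Theta((d^2/\log d)^{1/3}T^{2/3})$ on the cube, and we find it on every $\ell_p$ ball up to powers of $\log d$. Finally, for routing an order to $d$ venues that each accept at most a fraction $1/k$ of it, the rate is $\tilde\Theta((d+k^2)^{1/3}T^{2/3})$.

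## 1. Introduction

A trader who routes orders repeatedly cares about the stability of her profits as well as their size. Sani et al. (2012) modelled this by a bandit problem whose objective is the mean-variance of the reward sequence,
$$\xi(T)=\sum_{t=1}^T\Big(X_t-\frac1T\sum_{s=1}^TX_s\Big)^2-\rho\sum_{t=1}^TX_t. \tag{1}$$
Ji, Xu and Zhu (2022) extended the model to large action spaces by making the mean and the variance linear in a $d$-dimensional action. Their algorithm RISE explores with a G-optimal design and then commits to one action. Its regret is at most $dT^{2/3}$, up to logarithmic factors.

Criterion (1) punishes a late change of *mean*. A move between two actions with the same mean carries no such penalty, and in a linear bandit these moves fill $d-1$ dimensions. A learner could therefore commit to a mean and go on searching for the action. What must she know before committing? There are two obstacles.

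- **Challenge 1. A Good Mean without a Good Action:** She must find the mean reward of a near-optimal action long before she can name one.
- **Challenge 2. Arbitrary Geometry:** The cost of doing so depends on the action set in a way for which no formula is known. Upper and lower bounds must therefore be reductions that lose only constants.

Our contributions are as follows.

- **A Learning Algorithm:** VANE turns any estimator of the optimal value into a risk-aware policy (Theorem 1). It applies to convex action sets and to finite sets that discretize them finely.
- **A Matching Reduction:** On sets with an outside option, any risk-aware policy yields an estimator of the optimal value (Theorem 2). This characterizes the long-horizon minimax regret of each such convex set up to constants.
- **Sharp Rates:** Theorems 3 and 4 give the long-horizon rates below. The ball and the cube are equally hard for risk-neutral regret and for identification, but risk aversion separates them polynomially.

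| Action set | Minimax mean-variance regret |
|---|---|
| Euclidean ball | $\Theta(d^{1/3}T^{2/3})$ |
| Cube | $\Theta((d^2/\log d)^{1/3}T^{2/3})$ |
| $\ell_p$ ball, $1\le p\le\infty$ | $\tilde\Theta(d^{\max\{1,\,2-2/p\}/3}\,T^{2/3})$ |
| Routing with venue cap $1/k$ | $\tilde\Theta((d+k^2)^{1/3}T^{2/3})$ |

### 1.1 Related Literature

Sani et al. (2012) proved an $O(KT^{2/3})$ bound for $K$ arms, and Vakili and Zhao (2016) proved an $\Omega(T^{2/3})$ lower bound. The bound of Ji et al. (2022) is the best published worst-case guarantee we know for the linear model. These results do not reflect the shape of the action set.

Estimating the optimal value, or *valuation*, has recently been studied as a pure-exploration problem. Maiti, Xu and Jamieson (2026) showed that it takes $O(d/\varepsilon^2)$ samples on the ball, against $\Theta(d^2/\varepsilon^2)$ for identification. They used it to screen regions before identifying an action, which is the closest precedent for our approach. Meisami (2026) showed that valuation takes $\Theta(d^2/(\varepsilon^2\log d))$ samples on the cube and $\Omega(d/\varepsilon^2)$ on every set, and gave superlinear lower bounds for $\ell_p$ balls with $p>2$. Our explicit lower bounds adapt two devices from that paper: alternatives built from a G-optimal design, and a coordinate-by-coordinate hybrid argument. Our priors are a Fourier version of the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

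Other ingredients are also borrowed. Writing variance as a minimum over a target is standard in dynamic portfolio selection (Li and Ng, 2000). We convert between noise models using the Bernoulli factories of Nacu and Peres (2005) and a Poisson rejection step as in Dughmi et al. (2017). Our valuation procedure for $\ell_p$ balls and routing combines multilevel Monte Carlo (Giles, 2008) with the variational formula of Rockafellar and Uryasev (2000). Wang et al. (2022) also subsample arms to estimate functionals of their means.

### 1.2 Organization

Section 2 gives the model. Section 3 presents and analyzes VANE. Section 4 proves the converse and treats $\ell_p$ balls. Section 5 treats order routing. The longer proofs are in the Online Companion.

## 2. Problem Formulation

**Notations:** The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, with $d\ge2$. Its convex hull is $\bar{\mathcal A}$. For $v\in\mathbb R^d$ and $a\in\bar{\mathcal A}$, let
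$$h(v)=\max_{b\in\mathcal A}\langle b,v\rangle,\qquad \|v\|=\max_{b\in\mathcal A}|\langle b,v\rangle|,\qquad \Delta_v(a)=h(v)-\langle a,v\rangle .$$
Constants $C$, and those hidden in $O,\Theta,\lesssim,\asymp$, depend only on the parameters $\rho,\omega$ below, and on $p$ for the unit $\ell_p$ ball $\mathbb B_p$. A tilde also hides powers of $\log d$.

By the Kiefer–Wolfowitz theorem there is a distribution on $\mathcal A$, the G-optimal design, whose matrix $G=\mathbb E[xx^\top]$ satisfies $a^\top G^{-1}a\le d$ on $\mathcal A$, with equality on its support.

**Setup:** Fix known $\rho,\omega>0$ and a known horizon $T\ge2$. Pulling $A_t\in\mathcal A$ yields a conditionally Gaussian reward $X_t$ with mean $\mu_t=\langle A_t,\theta\rangle$ and variance $\sigma_t^2=\omega+\langle A_t,\phi\rangle$. The unknown parameters satisfy $\|\theta\|\le1$ and $\|\phi\|\le\omega/2$. This is the model of Ji et al., with the bounds placed directly on means and variances so that it is invariant under linear changes of coordinates. Put
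$$\psi=\frac{\rho\theta-\phi}{4\rho+\omega}.$$
Then $\|\psi\|\le1/2$, and the mean-variance gap of $a$ is $(4\rho+\omega)\Delta_\psi(a)$.

**Regret:** The regret of a policy is $\mathbb E\xi(T)$ minus the same quantity for the best single action. We write $R_T^*(\mathcal A)$ for its minimax value.

**Valuation:** A *query* of an unknown vector $v$ at $a\in\mathcal A$ returns an independent sample from $\mathcal N(\langle a,v\rangle,1)$. Let $N(\varepsilon)$ be the least number of adaptive, possibly randomized queries that suffices to estimate $h(v)$ within $\varepsilon$ with probability at least $3/4$, for all $\|v\|\le1$. Define
$$V_T(\mathcal A)=\inf_{0<\varepsilon\le1}\{N(\varepsilon)+\varepsilon T\}.$$
Always $V_T\le T$. If $N(\varepsilon)\le\Lambda/\varepsilon^2$ for all $\varepsilon\le 1$, then $V_T\le2\Lambda^{1/3}T^{2/3}$.

**Granularity:** To cover finite sets, let
$$\gamma(\mathcal A)=\sup_{x\in\bar{\mathcal A},\ \|u\|\le1}\ \inf\big\{\mathbb E\langle a-x,u\rangle^2:\ a\text{ random in }\mathcal A,\ \mathbb Ea=x\big\}.$$
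This vanishes for convex sets.

## 3. Valuation-Anchored Exploration (VANE) Algorithm

The mean of an optimal action is a subgradient at $0$ of the convex function $s\mapsto h(\psi+s\theta)$. VANE finds an approximate subgradient, the *anchor*, from noisy values of this function. It then runs a risk-neutral algorithm that is penalized for leaving the anchor.

### 3.1 The Algorithm

Two lemmas let us use an arbitrary valuation procedure as a subroutine. They are proved in Online Companions A.1 and A.2.

**Lemma 1 (Exact Simulation).**

(a) A query of $\psi$ at $a$ can be simulated exactly with $O(1)$ expected pulls of $a$.

(b) For $K\ge1$ and $\|v\|\le1$, a query of $v/K$ can be simulated exactly with $O(1/K)$ expected queries of $v$.

**Lemma 2.** For $\delta\ge\varepsilon$, there is an estimator $\hat h$ that uses $O(N(\varepsilon)\varepsilon/\delta)$ expected queries and satisfies $\mathbb E|\hat h-h(v)|^4\lesssim\delta^4$ for all $\|v\|\le1$.

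**Additional Notations:** Given a vector $\hat\theta$ with $\|\hat\theta\|\le1$, write $\hat\mu(a)=\langle a,\hat\theta\rangle$. For $|s|\le1/2$, let
$$D(s)=h(\psi+s\hat\theta)-h(\psi)=\max_{a\in\bar{\mathcal A}}\{s\hat\mu(a)-\Delta_\psi(a)\}. \tag{2}$$
Adding $s\hat\mu(a)$ to a query of $\psi$ gives a query of $\psi+s\hat\theta$. A *reading of grade $j$* of $D(s)$ is the difference of fresh estimates of $h(\psi+s\hat\theta)$ and $h(\psi)$, each from Lemma 2 with $\delta=2^{j/8}\varepsilon$.

**Algorithm 1 (VANE).** The input is $\varepsilon\in(0,1]$. Stop after $T$ pulls.

1. **Estimate the means coarsely.** Pull $n_0=\lceil d\sqrt T\rceil$ actions drawn independently from the G-optimal design. Let $\hat\theta$ be a $\|\cdot\|$-nearest point of $\{\|u\|\le1\}$ to $n_0^{-1}\sum_tG^{-1}A_tX_t$.
2. **Find a scale.** Set $\lambda=1/2$. For $j=\lceil\log_2(1/\varepsilon)\rceil,\dots,1,0$, read $D(\lambda)$ and $D(-\lambda)$ at grade $j$, and halve $\lambda$ if the two readings sum to more than $2^j\varepsilon$. Call the final value $\lambda_0$.
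3. **Choose the anchor.** For each $j\ge0$ with $2^j\lambda_0\le1/2$, take grade-$j$ readings $\hat D(s)$ at $s=\pm2^j\lambda_0$. Let $m\in[-1,1]$ maximize
$$\Gamma(m)=\min_{j}\ \min_{s=\pm2^j\lambda_0}\{\hat D(s)-sm-2^{j/2}\varepsilon\}.$$
4. **Explore near the anchor.** Run OFUL with the reward "query of $\psi$ at $a$, minus $(\hat\mu(a)-m)^2$". Use at least one pull per query.

Step 4 is a linear bandit with bounded means and standard Gaussian noise, in the features $(a,(\hat\mu(a)-m)^2)\in\mathbb R^{d+1}$. In coordinates where the G-optimal design matrix of these features is the identity, OFUL has expected regret $O(d\sqrt T\log T)$ over $T$ steps (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020, Chapter 19).

### 3.2 Regret Analysis

We start with a variant of the usual pseudo-regret decomposition (Sani et al., 2012; Ji et al., 2022).

**Proposition 1.** The regret of any policy is $\mathbb EL_T+O(\sqrt T)$, where
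$$L_T=(4\rho+\omega)\sum_{t=1}^T\Delta_\psi(A_t)+\min_{c\in\mathbb R}\sum_{t=1}^T(\mu_t-c)^2 .$$

The main step is that a good anchor costs only a constant multiple of one valuation.

**Proposition 2 (Quality of the Anchor).** For every $\hat\theta$, Steps 2 and 3 use $O(N(\varepsilon))$ expected pulls, and
$$\mathbb E\min_{a\in\bar{\mathcal A}}\Big\{\Delta_\psi(a)+\tfrac12|\hat\mu(a)-m|\Big\}\lesssim\varepsilon .$$

The proofs are in Online Companions A.3 and A.4.

We now bound $L_T$ by taking $c=m$. For the analysis, let the algorithm run past time $T$ if necessary, so that $m$ is defined. Steps 1–3 use $O(d\sqrt T+N(\varepsilon))$ expected pulls, and each contributes $O(1)$.

The average in Step 1 is unbiased, and its error $z$ satisfies $\mathbb E[z^\top Gz]\lesssim d/n_0$. Since $\|z\|^2\le d\,z^\top Gz$ and the projection at most doubles the error, $T\,\mathbb E\|\hat\theta-\theta\|^2\lesssim d\sqrt T$.

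Let $\ell(a)=\Delta_\psi(a)+(\hat\mu(a)-m)^2$. A pull of $a$ in Step 4 contributes at most $C\ell(a)+2\|\hat\theta-\theta\|^2$. There are at most $T$ steps of OFUL, each of conditional expected length $O(1)$. Step 4 therefore contributes
$$O\Big(T\,\mathbb E\min_{a\in\mathcal A}\ell(a)+d\sqrt T\log T\Big).$$
By the definition of granularity, $\min_{\mathcal A}\ell\le\min_{\bar{\mathcal A}}\ell+\gamma(\mathcal A)$. Since $|\hat\mu(a)-m|\le2$, Proposition 2 gives $\mathbb E\min_{\bar{\mathcal A}}\ell\lesssim\varepsilon$. Optimizing $\varepsilon$ proves the following.

**Theorem 1.** For every action set, VANE with a suitable $\varepsilon$ has regret
$$O\big(V_T(\mathcal A)+d\sqrt T\log T+\gamma(\mathcal A)T\big).$$

**Remark 1 (Comparison with Explore-then-Commit).** On $\mathbb B_2$, the leading term in Theorem 1 is $d^{1/3}T^{2/3}$. No tuning of RISE achieves this. Consider any policy that plays $n$ predetermined actions and then a single action, and take $\phi=0$.

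Averaged over $\theta=\pm e_1$, each exploratory round has gap $\rho$. For $\theta\in\{\pm\delta\}^d$, the final action has gap at least $\rho\delta/(2\sqrt d)$ times its number of wrong signs. The divergence caused by flipping one sign of $\theta$ is on average at most $2n\delta^2/(d\omega)$. Assouad's lemma with $\delta\asymp\min\{\sqrt{d/n},d^{-1/2}\}$ gives an expected gap $\gtrsim\min\{1,d/\sqrt n\}$. In the worst case, therefore,
$$\mathbb EL_T\gtrsim n+(T-n)\min\{1,d/\sqrt n\}\gtrsim\min\{T,\,d^{2/3}T^{2/3}\}.$$

## 4. Lower Bounds and the Geometry of the Action Set

A policy with low regret has nearly the same mean early and late, so its first rounds reveal the mean of a near-optimal action. All the lower bounds in this section follow from this observation.

### 4.1 The Reduction

Let $R=R_T^*(\mathcal A)+C_0\sqrt T$. By Proposition 1, for a large enough constant $C_0$ we have $R\ge1$, and some policy has $\mathbb EL_T\le R$ on every instance. Define
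$$I_\varepsilon(v,u)=\{\langle a,u\rangle:\ a\in\bar{\mathcal A},\ \Delta_v(a)\le\varepsilon\}.$$

**Proposition 3.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds with $n=\lceil C_\eta R\rceil$ and $\varepsilon=2n/T$. For every known $u$ with $\|u\|\le1$, some procedure makes at most $n$ queries of $v$ and outputs $\hat m\in[-1,1]$ with
$$\mathbb E\operatorname{dist}(\hat m,I_\varepsilon(v,u))\le\eta\qquad\text{for all }\|v\|\le1 .$$

*Proof.* If $n\ge T$, every action is $\varepsilon$-optimal and the claim is trivial. Otherwise let $\kappa=\min\{1/2,\omega/(2\rho),\sqrt\omega\}$, and consider the admissible instance
$$\theta=\kappa(u+\eta v/8),\qquad\phi=\rho\kappa u .$$
Its mean-variance gaps are $\rho\kappa\eta\Delta_v/8$. One query produces one reward: multiply the answer by $\kappa\eta/8$, add $\kappa\langle a,u\rangle$, and add independent Gaussian noise to reach the known variance.

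Run the policy for $n$ rounds and output $\hat m=\langle\bar a_n,u\rangle$, where $\bar a_t$ is the average of the first $t$ actions. For the analysis, continue the run to time $T$. Jensen's inequality gives $n\langle\bar a_n-\bar a_T,\theta\rangle^2\le L_T$, so
$$\mathbb E|\hat m-\langle\bar a_T,u\rangle|\le\kappa^{-1}\sqrt{R/n}+\eta/4 .$$
Markov's inequality gives $\Pr[\Delta_v(\bar a_T)>\varepsilon]\le4R/(\rho\kappa\eta n)$. All distances are at most $2$, so a large $C_\eta$ suffices. ∎

### 4.2 Regret Analysis

Say that $\mathcal A$ has an *outside option* if
$$\bar{\mathcal A}=\{sb:\ s\in[0,1],\ b\in\mathcal B\}$$
for a compact convex set $\mathcal B$ in a hyperplane $\{\langle b,e\rangle=1\}$. Here $\mathcal B$ is an arbitrary set of full allocations and $s$ is the fraction traded.

**Theorem 2.** There is $T_0=T_0(\rho,\omega)$ such that, for $T\ge T_0$:

(a) Every action set satisfies $R_T^*(\mathcal A)\gtrsim\min\{T,d^{1/3}T^{2/3}\}$.

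(b) Every action set with an outside option satisfies $R_T^*(\mathcal A)\gtrsim V_T(\mathcal A)$.

*Proof.* Online Companion A.5 proves (a) with $R$ in place of $R_T^*$. In particular $R\gtrsim T^{2/3}$, so $R_T^*\ge R/2$ for $T\ge T_0$. It remains to show $V_T\lesssim R$.

Apply Proposition 3 with $u=e$ and $\eta=1/16$. Given $\|v\|\le1$, put $y=\max_{b\in\mathcal B}\langle b,v\rangle\in[-1,1]$, so that $h(v)=\max\{0,y\}$. For $c\in[-1,1]$ and $K\ge1$, run the procedure on $v'=(v-ce)/(2K)$. By Lemma 1(b), this takes $O(n/K)$ expected queries of $v$.

- If $y\ge c+8K\varepsilon$, then $\Delta_{v'}(sb)\ge4\varepsilon(1-s)$, so $I_\varepsilon(v',e)\subset[3/4,1]$.
- If $y\le c-8K\varepsilon$, then $\Delta_{v'}(sb)\ge4\varepsilon s$, so $I_\varepsilon(v',e)\subset[0,1/4]$.

Comparing $\hat m$ with $1/2$ distinguishes these cases with probability at least $3/4$.

Now search for $y$, starting from $[-1,1]$. While the current interval has length $32K\varepsilon$ with $K\ge1$, test at its midpoint and discard the outer quarter that the test rules out. The $j$-th step from the end, $j=0,1,\dots$, has $K\ge(4/3)^j$. At that step, take the majority of $C(j+1)$ tests, so that it errs with probability at most $2^{-j}/16$.

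The total error probability is at most $1/8$, and the expected number of queries is $O(n)$. Stopping at eight times this bound adds at most $1/8$ to the error probability. Hence $N(16\varepsilon)\lesssim n$, and $V_T\lesssim n+\varepsilon T\lesssim R$. If $16\varepsilon>1$, use $V_T\le T\le32n$ instead. ∎

Call the horizon *long* if $T\ge C_1d^4\log^6T$ for a sufficiently large constant $C_1$. By Theorem 2(a), the term $d\sqrt T\log T$ in Theorem 1 can then be absorbed.

**Corollary 1.** For every convex action set with an outside option and every long horizon,
$$R_T^*(\mathcal A)\asymp\inf_{0<\varepsilon\le1}\{N(\varepsilon)+\varepsilon T\}.$$

Norm balls have no outside option, but Proposition 3 still applies to them. The next two results are proved in Online Companions A.6 and A.7.

**Proposition 4.** Let $2<p\le\infty$ and $T\ge T_0$. If $\bar{\mathcal A}=\mathbb B_p$, or if $p=\infty$ and $\bar{\mathcal A}=[0,1]^d$, then
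$$R_T^*(\mathcal A)\gtrsim\min\big\{T,\ (d^{2-2/p}/\log d)^{1/3}T^{2/3}\big\}.$$

**Proposition 5.** On $\mathbb B_p$ with $1\le p\le\infty$, we have $N(\varepsilon)=\tilde O(d^{\max\{1,2-2/p\}}/\varepsilon^2)$ for $\varepsilon\le1$.

Two sharper valuation bounds are known for $\varepsilon\le 1$. On $\mathbb B_2$, $N(\varepsilon)=O(d/\varepsilon^2)$ (Maiti et al., 2026, Theorem 8). On $\mathbb B_\infty$, $N(\varepsilon)=O(d^2/(\varepsilon^2\log d))$ (Meisami, 2026, Theorems 1 and 5). Combining these results with Theorems 1 and 2(a) gives the following.

**Theorem 3.** For long horizons,
$$R_T^*(\mathbb B_2)\asymp d^{1/3}T^{2/3},\qquad R_T^*(\mathbb B_\infty)\asymp\Big(\frac{d^2}{\log d}\Big)^{1/3}T^{2/3},$$
and $R_T^*(\mathbb B_p)=\tilde\Theta(d^{\max\{1,2-2/p\}/3}T^{2/3})$ for every $1\le p\le\infty$.

## 5. Application: Smart Order Routing

A trader may submit up to $S$ shares to $d$ venues in each round. A concentration limit allows at most $S/k$ shares per venue, where $1\le k\le d$ and $k$ divides $S$. The action set is finite:
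$$\mathcal A_{S,k}=\Big\{a\in S^{-1}\mathbb Z_{\ge0}^d:\ \sum_ia_i\le1,\ \ a_i\le1/k\Big\}.$$
We take the mean and the variance to be linear in this allocation. The squared order sizes that Ji et al. append as features are not included.

**Theorem 4.** For long horizons and $S\ge dT^{1/6}$,
$$R_T^*(\mathcal A_{S,k})=\tilde\Theta\big((d+k^2)^{1/3}T^{2/3}\big).$$

*Proof.* Let $x\ge0$ be a real vector satisfying the two constraints. Add one common uniform variable on $[0,1)$ to the partial sums of $Sx$ and round them down. This gives a random action with mean $x$ that is within $1/S$ of $x$ in each coordinate.

If $\|u\|\le1$, any $k$ of the numbers $|u_i|$ sum to at most $2k$, so $\|u\|_1\le2d$. Hence $\gamma(\mathcal A_{S,k})T\le4d^2T/S^2\le4T^{2/3}$. Online Companion A.7 shows that $N(\varepsilon)=\tilde O((d+k^2)/\varepsilon^2)$, and Theorem 1 gives the upper bound.

Theorem 2(a) gives the lower bound $d^{1/3}T^{2/3}$. For $k\ge2$, restrict to parameters supported on $k$ venues. The resulting problem has an action set with convex hull $[0,1/k]^k$. After rescaling, Proposition 4 gives the lower bound $(k^2/\log k)^{1/3}T^{2/3}$. ∎

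**Remark 2 (The Cost of Concentration Limits).** Small child orders are less informative, since every action has $\|a\|_2^2\le1/k$. Even so, limits with $k\le\sqrt d$ leave the minimax regret unchanged up to logarithms. Beyond that point the regret grows like $k^{2/3}$. The saving arises because valuation measures only a random sample of venues precisely.

## 6. Conclusion

On a convex action set with an outside option, long-horizon mean-variance regret is determined up to constants by the cost of estimating the optimal value. Finding the action itself adds only a term of the risk-neutral order.

For convex sets without an outside option we prove the upper bound in general, but matching lower bounds only in the cases above. The reductions use Gaussian rewards, and we make no claim about computational efficiency. Coarse discrete action sets and short horizons remain open.

## References

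- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Ji, Xu, Zhu (2022). Risk-aware linear bandits: Theory and applications in smart order routing. arXiv:2208.02389.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Li, Ng (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Math. Finance*.
- Maiti, Xu, Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
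- Meisami (2026). Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.
- Nacu, Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- Rockafellar, Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk*.
- Sani, Lazaric, Munos (2012). Risk-aversion in multi-armed bandits. *NeurIPS*.
- Vakili, Zhao (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Wang, Baharav, Han, Jiao, Tse (2022). Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*.

# Online Companion

## A. Omitted Proofs

### A.1 Proof of Lemma 1

We use the following theorem of Nacu and Peres (2005). If $f$ is real analytic on a closed interval $J\subset(0,1)$ and takes values in $(0,1)$, then an $f(p)$-coin can be simulated from independent $p$-coins, for unknown $p\in J$, with a number of tosses that has exponential tails.

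The expected number of tosses is bounded uniformly on $J$. Indeed, changing $p$ to $p'$ multiplies the probability of needing more than $n$ tosses by at most $\max\{p'/p,(1-p')/(1-p)\}^n$, and $J$ is compact.

A *sign* is a $\pm1$-valued variable. Expected costs below are combined by Wald's identity.

*From signs to a Gaussian.* Suppose we can draw independent signs with mean $y$. Propose $z$ with density proportional to $e^{-z^2/2+|z|}$. Draw a Poisson$(2|z|)$ number of signs, and accept if they all equal $\operatorname{sgn}z$. Acceptance has conditional probability $e^{-|z|+yz}$, so the accepted value has law $\mathcal N(y,1)$. Each proposal is accepted with probability at least $1/(2\sqrt e)$, so $O(1)$ expected signs suffice.

*Part (a).* Let $X,X'$ be two rewards of $a$, with mean $\mu$ and variance $\sigma^2\in[\omega/2,3\omega/2]$. Let $\Phi$ be the standard normal distribution function.

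The event $|X-X'|\le1$ has probability $2\Phi(1/(\sqrt2\sigma))-1$, and $\sigma$ is an analytic function of this probability. We can therefore simulate signs with means $(\omega-\sigma^2)/\omega$ and $\sigma/\sqrt{2\omega}$. The event $X>0$ has probability $\Phi(\mu/\sigma)$, which gives a sign with mean $\sqrt{\omega/8}\,\mu/\sigma\in[-1/2,1/2]$.

The product of independent copies of the last two signs has mean $\mu/4$. Output this product with probability $4\rho/(4\rho+\omega)$, and the first sign otherwise. The result has mean $\langle a,\psi\rangle$. Convert such signs to a Gaussian.

*Part (b).* If $K<2$, divide one answer by $K$ and add independent noise. Otherwise, note that an answer is positive with probability $\Phi(\langle a,v\rangle)$, which gives a sign with mean $\langle a,v\rangle/2$. Generate this sign with probability $2/K$, and a fair sign otherwise. The result has mean $\langle a,v\rangle/K$ and costs $O(1/K)$ expected queries. Convert such signs to a Gaussian. ∎

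### A.2 Proof of Lemma 2

Let $\delta_i=2^i\delta$, and let $i_*\ge0$ be the least index with $\delta_{i_*}\ge1$. Put $y_{i_*}=0$, which is within $\delta_{i_*}$ of $h(v)$.

For $i<i_*$, run the procedure defining $N(\varepsilon)$ on $\varepsilon v/\delta_i$ using Lemma 1(b), and multiply its output by $\delta_i/\varepsilon$. Let $y_i$ be the median of $C(i+1)$ such runs. By Hoeffding's inequality, $\Pr[|y_i-h(v)|>\delta_i]\le32^{-i-1}$. The total expected cost is
$$O\Big(\sum_i(i+1)N(\varepsilon)\varepsilon/\delta_i\Big)=O(N(\varepsilon)\varepsilon/\delta).$$

Set $x_{i_*}=0$. For decreasing $i$, let $x_i$ be the point of $[x_{i+1}-3\delta_i,\,x_{i+1}+3\delta_i]$ nearest to $y_i$. Output $x_0$.

If $|y_j-h(v)|\le\delta_j$ for all $j\ge i$, then $x_i=y_i$, and so $|x_0-h(v)|\le\delta_i+3\sum_{j<i}\delta_j\le4\delta_i$. Thus $\Pr[|x_0-h(v)|>4\delta_i]\le32^{-i}$ for every $i$, which gives the fourth-moment bound. ∎

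### A.3 Proof of Proposition 1

Write $X_t=\mu_t+\zeta_t$ and $W=\sum_t\zeta_t$, and let bars denote averages over $T$ rounds. Then
$$\sum_t(X_t-\bar X)^2=\sum_t(\mu_t-\bar\mu)^2+2\sum_t\mu_t\zeta_t-2\bar\mu W+\sum_t\zeta_t^2-W^2/T .$$
The $\zeta_t$ are martingale differences, $|\bar\mu|\le1$, and $\mathbb EW^2\le3\omega T/2$. Therefore
$$\mathbb E\xi(T)=\mathbb E\sum_t(\sigma_t^2-\rho\mu_t)+\mathbb E\sum_t(\mu_t-\bar\mu)^2+O(\sqrt T).$$
Subtract the same identity for the best single action. ∎

### A.4 Proof of Proposition 2

There are at most four readings of each grade. By Lemmas 1 and 2, the expected number of pulls is $O(\sum_j2^{-j/8}N(\varepsilon))=O(N(\varepsilon))$.

Let $Z\ge1$ be the least number such that, for every $j$, each reading of grade $j$ has error at most $\frac12Z2^{j/4}\varepsilon$. Lemma 2 applies to each reading conditionally on the past, so
$$\mathbb EZ^4\le1+C\sum_j2^{-j/2}=O(1).$$
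We show deterministically that the minimum in the proposition is at most $130Z^4\varepsilon$.

**Step 1: $\lambda_0$ is not too large.** Let $w(s)=D(s)+D(-s)$. This function is convex with $w(0)=0$, so $w(s/2)\le w(s)/2$. Also $w(1/2)\le1$.

By induction, $w(\lambda)\le2Z2^j\varepsilon$ after iteration $j$ of the scale search. If $\lambda$ is halved, this follows from the previous bound. If not, $w(\lambda)\le2^j\varepsilon+Z2^{j/4}\varepsilon$. In particular,
$$w(\lambda_0)\le2Z\varepsilon. \tag{3}$$

**Step 2: $\lambda_0$ is not too small.** Let $i$ be the least integer with $2^i\ge4Z^2$. For $j\ge i$ we have $Z2^{j/4}\le2^{j-1}$, so a halving at such an iteration implies $w(\lambda)\ge\varepsilon$.

Let $\lambda^\sharp$ be the value of $\lambda$ just before the last halving among iterations $j\ge i$, or $1/2$ if there is none. At most $i$ further halvings follow. Hence
$$\lambda^\sharp\le2^{i+1}\lambda_0\le16Z^2\lambda_0,\qquad\text{and either }\lambda^\sharp=\tfrac12\text{ or }w(\lambda^\sharp)\ge\varepsilon. \tag{4}$$

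**Step 3: some anchor has a margin.** We claim that some $m^\circ\in[-1,1]$ satisfies
$$D(s)-sm^\circ\ge\frac{\varepsilon|s|}{4\lambda^\sharp}-\frac\varepsilon2\qquad\text{for }|s|\le\tfrac12. \tag{5}$$
Let $a^*$ be optimal and $m^*=\hat\mu(a^*)$, so that $D(s)\ge sm^*$. If $\lambda^\sharp=1/2$, take $m^\circ=m^*$.

Otherwise $D(s)-sm^*\ge\varepsilon/2$ for one of $s=\pm\lambda^\sharp$. By (2), some $a$ satisfies
$$\lambda^\sharp|\hat\mu(a)-m^*|\ge\Delta_\psi(a)+\varepsilon/2 .$$
The segment from $a^*$ to $a$ therefore contains a point $a'$ with $|\hat\mu(a')-m^*|=\varepsilon/(2\lambda^\sharp)$ and $\Delta_\psi(a')\le\varepsilon/2$. Take $m^\circ=(m^*+\hat\mu(a'))/2$. Substituting $a^*$ or $a'$ in (2), according to the sign of $s$, gives (5).

**Step 4: the chosen anchor is good on the grid.** By (4) and (5),
$$\Gamma(m)\ge\Gamma(m^\circ)\ge\varepsilon\min_{j\ge0}\Big\{\frac{2^j}{64Z^2}-\frac12-2^{j/2}-\frac Z22^{j/4}\Big\}\ge\varepsilon\min_{x\ge0}\Big\{\frac{x^2}{64Z^2}-2Zx\Big\}=-64Z^4\varepsilon .$$
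Let $F(s)=D(s)-sm$ and $B=65Z^4\varepsilon$. At each grid point $s=\pm2^j\lambda_0$,
$$F(s)\ge\Gamma(m)+\big(2^{j/2}-\tfrac12Z2^{j/4}\big)\varepsilon\ge-64Z^4\varepsilon-Z^2\varepsilon/16\ge-B .$$

**Step 5: it is good everywhere.** The function $F$ is convex with $F(0)=0$. If $\lambda_0\le|s|\le1/2$, then $s=ts'$ for a grid point $s'$ and some $t\in[1,2]$. So $F(s)\ge tF(s')\ge-2B$.

By (3), $F(\pm\lambda_0)=w(\lambda_0)-F(\mp\lambda_0)\le2B$. For $|s|<\lambda_0$, convexity then gives $F(s)\ge-F(-s)\ge-2B$.

Finally, (2) and the minimax theorem give
$$-2B\le\min_{|s|\le1/2}F(s)=-\min_{a\in\bar{\mathcal A}}\Big\{\Delta_\psi(a)+\tfrac12|\hat\mu(a)-m|\Big\}.\qquad∎$$

### A.5 Proof of Theorem 2(a)

Choose coordinates in which $G=I/d$. Then $\mathcal A\subset\mathbb B_2$, and a draw $x$ from the design is a Euclidean unit vector with $\mathbb E\langle a,x\rangle^2\le1/d$ for every $a\in\mathcal A$.

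Let $u$ be a support point of the design. Apply Proposition 3 with $\eta=0.01$, and put $\beta=100\varepsilon$. If $601\beta>1$, then $n\gtrsim T$ and we are done. Otherwise compare
$$v_0=\beta u\qquad\text{with}\qquad v_x=\beta(u+600x),$$
where $x$ is drawn from the design. Both have norm at most $1$.

Under $v_0$ we have $I_\varepsilon(v_0,u)\subset[0.99,1]$, so $\mathbb E\hat m\ge0.98$.

Under $v_x$, every $\varepsilon$-optimal $a$ satisfies $\langle a,x\rangle\ge1-3/600$, and hence $\|a-x\|_2\le0.1$. Averaging over $x$ gives $\mathbb E\hat m\le d^{-1/2}+0.11<0.82$.

The transcript laws under $v_0$ and under the mixture are thus at total variation distance at least $0.08$. By convexity and the chain rule, the relative entropy of the first with respect to the second is at most $n(600\beta)^2/(2d)$. Pinsker's inequality gives $n\varepsilon^2\gtrsim d$. Since $\varepsilon=2n/T$, we get $R\gtrsim n\gtrsim d^{1/3}T^{2/3}$. ∎

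### A.6 Proof of Proposition 4

Let $1/p+1/q=1$, so that $1\le q<2$. Then $h(v)=\|v\|_q$ for $\mathbb B_p$, and $h(v)=\sum_i(v_i)_+$ for $[0,1]^d$.

**Step 1: two priors.** Let $f$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite second moment, and $f(x)=\int_{-1}^1\chi(t)\cos(tx)\,dt$ for an even function $\chi\ge0$. Let $g(x)=f(x)\sin2x$, and let $\nu_\pm$ have density $f\pm g$.

By evenness, $g(x)=\int\chi(t)\sin((2+t)x)\,dt$. Inserting a factor $e^{-\delta x}$ and letting $\delta\downarrow0$ gives
$$\int_0^\infty x^{q-1}g(x)\,dx=c_q\sin\frac{\pi q}2\int_{-1}^1\frac{\chi(t)}{(2+t)^q}\,dt>0, \tag{6}$$
where $c_q=\int_0^\infty x^{q-1}e^{-x}dx$.

The Fourier transform of $g$ is Lipschitz and supported on $1\le|t|\le3$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\operatorname{TV}(\nu_+*\varphi_\tau,\nu_-*\varphi_\tau)=\|g*\varphi_\tau\|_{L^1}\lesssim\big\|\sqrt{1+x^2}\,(g*\varphi_\tau)\big\|_{L^2}\lesssim(1+\tau^2)e^{-\tau^2/2}. \tag{7}$$

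**Step 2: the priors force different outputs.** Let $u=d^{-1/q}\mathbf 1$ and $v=\beta d^{-1/q}z$, where $z$ has independent coordinates with law $\nu_\pm$. For fixed $s$, the law of $h(v+s\beta u)/\beta$ does not depend on $\beta$. As $d\to\infty$, this variable converges in probability to
$$H_\pm(s)=(\mathbb E_\pm|z_1+s|^q)^{1/q}\ \text{ for }\mathbb B_p,\qquad H_\pm(s)=\mathbb E_\pm(z_1+s)_+\ \text{ for }[0,1]^d .$$
Since $g$ is odd, $\mathbb E_+|z_1|^q=\mathbb E_-|z_1|^q$. Thus $H_+'(0)-H_-'(0)$ is a positive multiple of (6). Call it $8\eta$, and apply Proposition 3 with this $\eta$.

Every $\varepsilon$-optimal $a$ satisfies
$$s\beta\langle a,u\rangle\le h(v+s\beta u)-h(v)+\varepsilon\qquad\text{for all }s .$$
Fix $s_0>0$ so that the difference quotients of $H_+$ and $H_-$ at $\pm s_0$ are within $\eta/3$ of their derivatives at $0$. Put $\beta=3\varepsilon/(s_0\eta)$.

With probability tending to one as $d\to\infty$, the set $I_\varepsilon(v,u)$ then lies within $\eta$ of $H_\pm'(0)$, and $\|v\|\le C\beta$. If $C\beta>1$, then $n\gtrsim T$ and we are done. Otherwise, for $d\ge d_0(p)$, we have $|\mathbb E_\pm\hat m-H'_\pm(0)|\le3\eta$. The two transcript laws are therefore at total variation distance at least $\eta$.

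**Step 3: the hybrid argument.** We follow Meisami (2026). Every action has $|a_i|\le1$. With the other coordinates of $v$ fixed, the $t$-th answer can be generated as
$$\sum_{j\ne i}a_jv_j+a_iW_t+\sqrt{1-a_i^2}\,\zeta_t,$$
with independent $W_t\sim\mathcal N(v_i,1)$ and $\zeta_t\sim\mathcal N(0,1)$. The average of $W_1,\dots,W_n$ is sufficient for $v_i$. Changing the prior of one coordinate thus moves the transcript law by at most (7), with $\tau^2=d^{2/q}/(n\beta^2)$.

Changing all $d$ coordinates gives $\eta\lesssim d(1+\tau^2)e^{-\tau^2/2}$, so $\tau^2\lesssim\log d$. That is, $n\varepsilon^2\gtrsim d^{2/q}/\log d$. The claim follows from $\varepsilon=2n/T$ and $R_T^*\gtrsim n$. For $d<d_0(p)$, use Theorem 2(a). ∎

### A.7 Proof of Proposition 5 and the Valuation Bound for Routing

**Step 1: measuring coordinates.** Any $r$ coordinates of $v$ can be observed with independent $\mathcal N(0,\tau^2)$ errors using $O(\operatorname{cost}(r)/\tau^2+r)$ queries, where
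$$\operatorname{cost}(r)=r^{\min\{1,2/p\}}\ \text{ on }\mathbb B_p,\qquad\operatorname{cost}(r)=k^2+kr\ \text{ on }\mathcal A_{S,k}.$$

- For $p\le2$, query coordinate vectors.
- For $p>2$, keep $r$ columns of a Hadamard matrix of order less than $2r$, and query its rows scaled by $r^{-1/p}$.
- For routing, do the same on blocks of at most $k$ venues with scale $1/k$. Each signed row is the difference of two actions.

In each case, repeat the design, use least squares, and add noise to make the variance exactly $\tau^2$.

**Step 2: sums of the largest coordinates.** Let $y_i=|v_i|$ on $\mathbb B_p$, and $y_i=(v_i)_+$ for routing. The sum of the $j$ largest coordinates of $y$ is
$$Q_j(y)=\min_{c\in\mathbb R}\Big\{jc+\sum_i(y_i-c)_+\Big\}.$$

*Claim.* For $1\le k\le d$ and $\alpha>0$, with probability at least $1-1/(8d)$ we can estimate all of $Q_1(y),\dots,Q_k(y)$ within $C\alpha k\log^3d$. The expected number of queries is
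$$\tilde O\Big(d+\max_{1\le2^l\le2k}\frac{2^l\operatorname{cost}(d2^{-l})}{\alpha^2k}\Big). \tag{8}$$

To prove this, let $M=\lceil\log_2k\rceil$ and $\delta_l=\alpha\sqrt{k2^{-l}}$ for $0\le l\le M$. Let $U_0=\{1,\dots,d\}$, and form $U_l$ by keeping each element of $U_{l-1}$ independently with probability $1/2$. Measure the coordinates in $U_l$ with $\tau=\delta_l/(C\sqrt{\log d})$. The cost function is concave, so Jensen's inequality gives (8).

We may regard the measurement errors as drawn in advance for all pairs $(i,l)$, independently of the sets. With probability at least $1-1/(16d)$, every level-$l$ error is at most $\delta_l/2$ in absolute value. Condition on such errors.

Subtract $\delta_l/2$ from each level-$l$ estimate of $y_i$, and let $y_i^l$ be the running maximum over levels up to $l$. Then $y_i^l$ is nondecreasing in $l$, lies in $[y_i-\delta_l,y_i]$, and is observed for $i\in U_l$. In particular, $|Q_j(y^M)-Q_j(y)|\le\alpha k$ for $j\le k$.

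Define
$$b_i^l(c)=(y_i^l-c)_+-(y_i^{l-1}-c)_+,\qquad\hat F(c)=\sum_i(y_i^0-c)_++\sum_{l=1}^M2^l\sum_{i\in U_l}b_i^l(c).$$
The mean of $\hat F(c)$ is $F(c)=\sum_i(y_i^M-c)_+$. Our estimate of $Q_j(y)$ is $\inf_c\{jc+\hat F(c)\}$.

Let $E_j(c)=jc+F(c)-Q_j(y^M)$. Its minimum is $0$, and it is at least the sum of $(y_i^M-c)_+$ over all but the $j$ largest coordinates. We also have
$$0\le b_i^l(c)\le\min\{\delta_{l-1},(y_i^M-c)_+\},\qquad2^l\delta_{l-1}\le2\alpha k .$$
So the level-$l$ term of $\hat F(c)$ is a sum of independent variables bounded by $2\alpha k$, with variance at most
$$2^l\delta_{l-1}\big(k\delta_{l-1}+E_j(c)\big)\le2\alpha k\big(\alpha k+E_j(c)\big).$$

Apply Bernstein's inequality, with a union bound over all $l$, all $j\le k$, and the at most $d(M+1)$ breakpoints $c\in\{y_i^{l'}\}$. With probability at least $1-1/(16d)$, each term deviates from its mean by at most
$$C\sqrt{\alpha k(\alpha k+E_j(c))\log d}+C\alpha k\log d\ \le\ \frac{\alpha k+E_j(c)}{M}+C'M\alpha k\log d .$$
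Summing over $l$ gives, at every breakpoint,
$$|\hat F(c)-F(c)|\le E_j(c)+C\alpha k\log^3d. \tag{9}$$

Between breakpoints, $\hat F-F$ and $E_j$ are affine. Above all breakpoints, $\hat F=F$. Below them, $\hat F-F$ is constant and $E_j$ is nonincreasing in $c$. Hence (9) holds for every $c$.

It follows that $jc+\hat F(c)\ge Q_j(y^M)-C\alpha k\log^3d$ for all $c$, and the matching upper bound holds where $E_j(c)=0$. This proves the claim.

**Step 3: routing.** Here $h(v)=Q_k(y)/k$. Take $\alpha=\varepsilon/(C\log^3d)$. The ratio in (8) equals $(k2^l+d)/\alpha^2$, so the expected number of queries is $\tilde O((d+k^2)/\varepsilon^2)$.

**Step 4: $\ell_p$ balls.** Let $1/p+1/q=1$. Summation by parts gives
$$h(v)=\max\Big\{\sum_{j=1}^d(a_j-a_{j+1})Q_j(y):\ a\in\mathbb B_p,\ a_1\ge\dots\ge a_d\ge a_{d+1}=0\Big\}.$$
For $i=0,\dots,\lceil\log_2d\rceil$, apply the claim with $k=\min\{2^i,d\}$ and $\alpha=\varepsilon'k^{-1/q}$. Use its estimates for $2^{i-1}<j\le k$, and substitute them in the maximum above.

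On each such block, the coefficients $a_j-a_{j+1}$ sum to at most $2k^{-1/p}$, because $a_j\le j^{-1/p}$. The errors on the block are at most $C\varepsilon'k^{1/p}\log^3d$. The total error is $O(\varepsilon'\log^4d)$, so we take $\varepsilon'=\varepsilon/(C\log^4d)$.

With $\varsigma=\min\{1,2/p\}$, the ratio in (8) is at most
$$2d^\varsigma k^{2/q-\varsigma}/\varepsilon'^2\le2d^{\max\{1,2/q\}}/\varepsilon'^2 .$$

In Steps 3 and 4 the failure probability is at most $1/8$. Stopping at eight times the bound on the expected number of queries raises it to at most $1/4$. This gives both bounds on $N(\varepsilon)$. ∎
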